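\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Lc}{L_{\mathrm{Cur}}}
\newcommand{\Hk}{\mathcal{H}_\kappa}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Analysis of FORKS Through\\ Comparison with the Zero Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FORKS is a second-order online kernel learning algorithm of Wen et al.\ that builds its features from matrix sketches. Its published regret analysis passes through several kernel approximation results, and the final bound contains a parameter $\lambda$ that the theorem does not define. We give a one-page deterministic analysis that uses no property of the sketches. If $\lambda$ is a ridge parameter, as in the original proof, we obtain the published bound for every $\lambda>0$, with probability one and without its factor of order $\sqrt T$. For the unregularized regret, we obtain it when the loss is smooth and $\lambda$ is at least an explicit constant, and also when the optimal hypothesis has bounded norm and the sketch sizes are fixed. We do not prove the bound under every reading of the printed statement, because some readings are false. Counterexamples show that the threshold on $\lambda$ is sharp and that our conventions on eigenvalue decay and curvature cannot be dropped.
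\end{abstract}

\section{Introduction}

Online kernel learning fits a nonlinear predictor to a stream of examples. Second-order updates give good regret for curved losses~\cite{hazan,luo}, but they are expensive in a kernel space, so practical methods run them on low-dimensional features~\cite{calandriello,li}. FORKS, proposed by Wen et al.~\cite{wen}, obtains $k$ features from two random sketches of sizes $s_p$ and $s_m$. It starts from a buffer of $B$ examples and refreshes the features every $\rho=\lfloor\theta(T-B)\rfloor$ rounds, where $T$ is the horizon and $\theta\in(0,1)$ is a constant.

The main result of \cite{wen} is its Theorem~1. It assumes Lipschitz losses with directional curvature $\Lc$, polynomial eigenvalue decay of rate $\beta>1$, a matrix product property of the sketch, and lower bounds on the sketch sizes. It asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:target}
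\begin{aligned}
\Reg_T(f^*)\le{}&\frac{\alpha D_{\bm w}^2}{2}+\frac{k}{2\Lc}O(\log T)+\frac\lambda2\|f^*\|^2+\frac{\sqrt{1+\epsilon}}{\lambda}O(\sqrt B)\\
&+\frac{(k+1)^{-\beta}}{2\lambda\theta}+\frac1{\lambda(\beta-1)}\left(\frac32-\frac{B+\lfloor(T-B)/\rho\rfloor}{T}\right).
\end{aligned}
\end{equation}
Here $\alpha$ is a parameter of the algorithm, $D_{\bm w}$ is the diameter of the weight space, $\delta=\delta_0+\delta_1+\delta_2$, and
\[
\sqrt\epsilon=2\gamma\sqrt{\frac{T}{\delta_1\delta_2}}+\sqrt{\frac{2\gamma}{\delta_2}}\,(\epsilon_0^2+2\epsilon_0+2),\qquad \gamma=\frac{s_m}{s_p},\qquad \delta_0,\delta_1,\delta_2,\epsilon_0\in(0,1).
\]

The original argument, which is the only one we know, compares FORKS with the best hypotheses on the sketched features. It therefore calls on a Nystr\"om comparison theorem~\cite{yang}, a column-sampling theorem~\cite{wang}, and estimates for sketching error, truncation error and a moving comparator.

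We compare FORKS with the zero hypothesis instead. Zero belongs to every feature space, and FORKS returns to it at each restart. The decay assumption, in turn, limits how much any hypothesis can gain over zero. This gives two results.
\begin{itemize}
\item Theorem~\ref{thm:main} proves explicit regret bounds from two telescoping sums and the Cauchy--Schwarz inequality, and deduces \eqref{eq:target} in the cases listed in the abstract. It needs none of the hypotheses on the sketches and quotes no external theorem.
\item Proposition~\ref{prop:false} shows that \eqref{eq:target} is false under broader readings of the statement. In particular, it does not hold for the unregularized regret with arbitrary $\lambda>0$. The proof of Theorem~\ref{thm:main} does not depend on this proposition.
\end{itemize}

\section{Notations and Preliminaries}

We write $\|\bm v\|_{\bm A}^2=\bm v^\top\bm A\bm v$, and $\lambda_i(\bm A)$ for the $i$-th largest eigenvalue of $\bm A$. An unmarked norm is the Euclidean norm of a vector, or the norm of a function in the reproducing kernel Hilbert space $\Hk$ of a kernel $\kappa$. The stream is $\{(\bm x_t,y_t)\}_{t=1}^T$, and $\bm K=(\kappa(\bm x_i,\bm x_j))$ is its kernel matrix.

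\subsection{Online Kernel Learning}

Let $\ell(z,y)$ be convex in $z$, with derivative (or a chosen subgradient) $\ell'$. For $\nu\ge0$, the losses of a function $f$ and of a weight vector $\bm w$ in round $t$ are
\[
\ell_t(f)=\ell(f(\bm x_t),y_t)+\frac\nu2\|f\|^2,\qquad
\ell_t(\bm w)=\ell(\bm w^\top\bm\phi_t,y_t)+\frac\nu2\|\bm w\|^2,
\]
where $\bm\phi_t\in\mathbb R^k$ is the current feature vector of $\bm x_t$. The regret $\Reg_T(f)$ is the learner's total loss minus $\sum_t\ell_t(f)$, and $f^*$ minimizes the latter sum over $\Hk$.

The parameter $\nu$ lets us treat both settings that occur in \cite{wen}. The definitions there have $\nu=0$. The proof there (Appendix~C.1) introduces $\lambda$ through a result on ridge-regularized minimizers and refers to a Euclidean regularizer, which corresponds to $\nu=\lambda$.

\subsection{The FORKS Algorithm}

\paragraph{First stage.}
Until $B$ examples with nonzero loss have been collected, FORKS runs kernelized online gradient descent~\cite{kivinen}, with a step size $\eta>0$ satisfying the usual condition $\eta\nu<1$:
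\begin{equation}\label{eq:kogd}
f_1=0,\qquad f_{t+1}=(1-\eta\nu)f_t-\eta u_t,\qquad u_t=\ell'(f_t(\bm x_t),y_t)\,\kappa(\bm x_t,\cdot).
\end{equation}

\paragraph{Second stage.}
FORKS then builds a feature map and refreshes it every $\rho\ge1$ rounds. Since $\rho\ge\theta(T-B)/2$, the remaining rounds form at most
\[
m=1+\lfloor(T-B)/\rho\rfloor\le1+2/\theta
\]
epochs. Number the rounds of an epoch from $1$. Each epoch starts from $\bm v_1=\bm0$ and $\bm A_0=\alpha\bm I$ with $\alpha>0$, and plays the Online Newton Step iterates
\begin{equation}\label{eq:ons}
\bm w_t=\bm v_t-\frac{h(\bm\phi_t^\top\bm v_t)}{\bm\phi_t^\top\bm A_{t-1}^{-1}\bm\phi_t}\bm A_{t-1}^{-1}\bm\phi_t,\qquad
\bm A_t=\bm A_{t-1}+\sigma_t\bm g_t\bm g_t^\top,\qquad
\bm v_{t+1}=\bm w_t-\bm A_t^{-1}\bm g_t.
\end{equation}
Here $\bm g_t=\nabla\ell_t(\bm w_t)$ and $h(z)=\operatorname{sign}(z)\max(|z|-C,0)$ for a clipping level $C>0$. If $\bm\phi_t=\bm0$, then $\bm w_t=\bm v_t$. We have omitted the extra weights $\eta_i$ of \cite{wen}, which its theorem sets to zero. Our upper bound does not depend on how the features are computed.

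\section{Regret Analysis}

We use the following forms of the hypotheses on the loss and on the kernel matrix.

\begin{assumption}[Lipschitz Continuity]\label{as:lip}
In each round, $|\ell'(z,y_t)|\le L$ at $z=0$ and at the learner's prediction. In the second stage, $\|\bm g_t\|\le L$.
\end{assumption}

\begin{assumption}[Directional Curvature]\label{as:cur}
In each round of the second stage, $\sigma_t\ge\Lc>0$ and
\[
\ell_t(\bm0)\ge\ell_t(\bm w_t)-\bm g_t^\top\bm w_t+\frac{\sigma_t}2(\bm g_t^\top\bm w_t)^2 .
\]
\end{assumption}

For $\sigma_t=\Lc$, this is the curvature assumption of \cite{wen} at a single pair of points. A larger $\sigma_t$ must still be a valid curvature constant for $\ell_t$. This is the convention of Luo et al.~\cite{luo}, and the telescoping step in \cite[Appendix~C.1]{wen} also relies on it.

\begin{assumption}[Polynomial Decay]\label{as:dec}
There are constants $c>0$ and $\beta>1$ with $\lambda_i(\bm K)\le c\,i^{-\beta}$ for all $i$.
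\end{assumption}

This is the meaning of polynomial decay in \cite[Appendix~C.1]{wen}. Constants in $O(\cdot)$ may depend on $\theta,\alpha,\eta,\nu,L,\Lc,c,\beta$. In Theorem~\ref{thm:main} they do not depend on $T$, $B$, $k$, the sketches or $f^*$.

\begin{theorem}[Regret Bound of FORKS]\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:dec} hold, and put
\[
R_T=\frac{mk}{2\Lc}\log\left(1+\frac{\Lc L^2T}{\alpha k}\right)+\frac{\eta L^2}{2(1-\eta\nu)}\cdot\frac{c\beta}{\beta-1}=\frac{k}{2\Lc}O(\log T).
\]
The following statements hold for every outcome of the sketches.
\begin{enumerate}
\item[(a)] If $\nu=\lambda>0$, then $\Reg_T(f^*)\le R_T+cL^2/(2\lambda)$. Hence \eqref{eq:target} holds.
\item[(b)] If $\nu=0$, then $\Reg_T(f)\le R_T+L\sqrt{cT}\,\|f\|$ for all $f\in\Hk$. Hence \eqref{eq:target} holds whenever $\lambda\|f^*\|=O(\gamma\sqrt B)$.
\item[(c)] If $\nu=0$ and $\ell'$ is $H$-Lipschitz in $z$, then $\Reg_T(f^*)\le R_T+\frac{cH}2\|f^*\|^2$. Hence \eqref{eq:target} holds for every $\lambda\ge cH$.
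\end{enumerate}
\end{theorem}

\begin{proof}
The zero function and the zero weight vector both have loss $\ell(0,y_t)$. We split the regret as
\[
\Reg_T(f)=\underbrace{\Reg_T(0)}_{\text{Term 1: regret against zero}}+\underbrace{G(f)}_{\text{Term 2: gain over zero}},\qquad G(f)=\sum_{t=1}^T[\ell_t(0)-\ell_t(f)].
\]

\emph{Term 1, first stage.} Put $a=1-\eta\nu\in(0,1]$. Convexity gives $\ell_t(f_t)-\ell_t(0)\le\langle u_t,f_t\rangle+\frac\nu2\|f_t\|^2$. Squaring \eqref{eq:kogd} and using $a^2+a\eta\nu=a\le1$, we get
\[
2a\eta\,[\ell_t(f_t)-\ell_t(0)]\le\|f_t\|^2-\|f_{t+1}\|^2+\eta^2L^2\kappa(\bm x_t,\bm x_t).
\]
Since $f_1=0$, this stage contributes at most $\eta L^2\tr(\bm K)/(2a)$. Assumption~\ref{as:dec} gives $\tr(\bm K)\le c\beta/(\beta-1)$, which yields the second term of $R_T$.

\emph{Term 1, second stage.} Fix an epoch with $n$ rounds, and let $P_t=\|\bm v_t\|_{\bm A_{t-1}}^2$, so that $P_1=0$. With $z=\bm\phi_t^\top\bm v_t$, the first formula of \eqref{eq:ons} gives
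\[
\|\bm w_t\|_{\bm A_{t-1}}^2=P_t-\frac{h(z)(2z-h(z))}{\bm\phi_t^\top\bm A_{t-1}^{-1}\bm\phi_t}\le P_t,
\]
because $h(z)$ lies between $0$ and $z$. (If $\bm\phi_t=\bm0$, the fraction is absent.) The other two formulas and Assumption~\ref{as:cur} give
\begin{align*}
P_{t+1}&=\|\bm w_t\|_{\bm A_{t-1}}^2+\sigma_t(\bm g_t^\top\bm w_t)^2-2\bm g_t^\top\bm w_t+\bm g_t^\top\bm A_t^{-1}\bm g_t\\
&\le P_t-2[\ell_t(\bm w_t)-\ell_t(\bm0)]+\bm g_t^\top\bm A_t^{-1}\bm g_t .
\end{align*}
So the epoch contributes at most $\frac12\sum_t\bm g_t^\top\bm A_t^{-1}\bm g_t$. Let $\bm M_t=\alpha\bm I+\Lc\sum_{s\le t}\bm g_s\bm g_s^\top\preceq\bm A_t$. Then
\[
\Lc\,\bm g_t^\top\bm A_t^{-1}\bm g_t\le\Lc\,\bm g_t^\top\bm M_t^{-1}\bm g_t=1-\frac{\det\bm M_{t-1}}{\det\bm M_t}\le\log\frac{\det\bm M_t}{\det\bm M_{t-1}} .
\]
The logarithms telescope, with $\det\bm M_0=\alpha^k$ and $\det\bm M_n\le(\tr(\bm M_n)/k)^k\le(\alpha+\Lc L^2T/k)^k$. Summing over the epochs yields the first term of $R_T$. Thus $\Reg_T(0)\le R_T$.

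\emph{Term 2.} The evaluation map $E:f\mapsto(f(\bm x_t))_{t=1}^T$ satisfies $EE^*=\bm K$, so
\begin{equation}\label{eq:eval}
\sum_{t=1}^Tf(\bm x_t)^2\le\lambda_1(\bm K)\|f\|^2\le c\|f\|^2 .
\end{equation}
Convexity gives $\ell(0,y_t)-\ell(z,y_t)\le L|z|$. By Cauchy--Schwarz and \eqref{eq:eval},
\begin{equation}\label{eq:gain}
G(f)\le L\sqrt{cT}\,\|f\|-\frac{\nu T}2\|f\|^2 .
\end{equation}
For $\nu=\lambda$, the right side is at most $cL^2/(2\lambda)$, which gives the bound in (a). For $\nu=0$, it gives the bound in (b). For (c), write $z_t=f^*(\bm x_t)$. The function $s\mapsto\sum_t\ell(sz_t,y_t)$ is minimized at $s=1$, so $\sum_t\ell'(z_t,y_t)z_t=0$. Smoothness and \eqref{eq:eval} now give
\[
G(f^*)\le\sum_{t=1}^T\Big[-\ell'(z_t,y_t)z_t+\frac H2z_t^2\Big]\le\frac{cH}2\|f^*\|^2 .
\]

\emph{Deduction of \eqref{eq:target}.} Every term on the right of \eqref{eq:target} is nonnegative, and the second covers $R_T$. The remainder is covered by the fourth term in (a), since $\sqrt{1+\epsilon}\ge1$, and in (b), since $\sqrt{1+\epsilon}\ge2\gamma\sqrt T$. In (c) it is covered by the third term.
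\end{proof}

\begin{remark}[Rates]
Wen et al.\ derive the rate $O(T^{1/4}\log T)$ from \eqref{eq:target} by letting $\gamma$ shrink with $T$. Part (a) gives $O(k\log T)$ for any sketch sizes. So does part (c) when $\|f^*\|$ is bounded. Part (c) applies to the squared and squared hinge losses, the two examples of curved losses in \cite{wen}.
\end{remark}

\begin{remark}[Ridge comparator with unregularized losses]
One may also keep $\nu=0$ and compete with the minimizer $f_\lambda$ of $\frac1T\sum_t\ell_t(f)+\frac\lambda2\|f\|^2$. Comparing $f_\lambda$ with zero and using \eqref{eq:gain} gives $\|f_\lambda\|\le2L\sqrt{c/T}/\lambda$. Part (b) then gives $\Reg_T(f_\lambda)\le R_T+2cL^2/\lambda$, so \eqref{eq:target} holds for every $\lambda>0$ under this reading too.
\end{remark}

\begin{remark}[Strength of the decay assumption]
Assumption~\ref{as:dec} bounds $\tr(\bm K)$ independently of $T$, which excludes long streams with $\kappa(\bm x,\bm x)=1$. Under it, even the learner that always predicts zero satisfies Theorem~\ref{thm:main}. This explains why the sketches can be ignored. The more common assumption is $\lambda_i(\bm K)=O(Ti^{-\beta})$~\cite{jin,li}, but under that assumption \eqref{eq:target} is false, as we show next.
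\end{remark}

\section{Counterexamples}\label{sec:counter}

The loss assumptions of \cite{wen} are printed without a restriction on the domain. On a whole vector space they force the loss to be constant, because curvature requires quadratic growth along any nonzero gradient while Lipschitz continuity allows only linear growth. The regret is then zero. We therefore impose them on a bounded range of predictions, as in \cite{luo} and as the squared loss requires.

\begin{proposition}[Necessity of the Restrictions]\label{prop:false}
In each case below, there are fixed parameters, and a stream for each large $T$, such that the remaining hypotheses of \cite[Theorem~1]{wen} hold and \eqref{eq:target} fails with probability greater than $\delta$. The loss is $\frac12(z-y)^2$ except in (ii).
\begin{enumerate}
\item[(i)] Small $\lambda$: $\nu=0$, $c=H=1$, and any $\lambda\in(0,1)$.
\item[(ii)] No smoothness: $\nu=0$, $c=1$, $\ell(z,y)=|z-y|^{3/2}$, and any $\lambda>0$.
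\item[(iii)] Normalized decay: only $\lambda_i(\bm K)\le Ti^{-\beta}$ is assumed, with any $\lambda>0$ and $\nu\in\{0,\lambda\}$.
\item[(iv)] Overestimated curvature: $\nu=0$, $c=1$, $\Lc=1/4$, $\sigma_t=20$, and any $\lambda>0$.
\end{enumerate}
\end{proposition}

In (i)--(iii), the inputs of the first epoch are orthogonal to the buffer, so FORKS predicts zero. In (iv), the steps are too short to undo an early move quickly. The full proof is in Appendix~\ref{app:proof}.

\section{Conclusion}

Under the decay assumption used in its original analysis, the regret bound of FORKS follows from a direct comparison with the zero hypothesis. The argument removes the failure probability and every condition on the sketches. The bound fails under normalized decay, so a guarantee in that setting would need a further assumption on the stream or a different rule for refreshing the features.

\appendix

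\section{Related Work}

\paragraph{Online Gradient and Newton Methods.}
The two telescoping arguments for Term~1 are standard, and we reproved them only for completeness. The first follows Zinkevich~\cite{zinkevich} and Kivinen et al.~\cite{kivinen}. The second, including the determinant estimate, is due to Hazan et al.~\cite{hazan}; in the form used here it is Theorem~2 of Luo et al.~\cite{luo} with comparator zero. Summing such bounds over restarts appears in Calandriello et al.~\cite{calandriello}. Our contribution is the observation that the zero comparator suffices for \eqref{eq:target}.

\paragraph{Kernel Approximation.}
FORKS extends the first-order sketching method of Zhang and Liao~\cite{zhang}. Yang et al.~\cite{yang} bound the cost of a Nystr\"om approximation in a ridge problem by its spectral error. Our estimate $G(f)\le cL^2/(2\lambda)$ can be viewed as the elementary case in which the approximating matrix is zero.

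\paragraph{Lower Bounds.}
The use of orthogonal inputs against a learner with a fixed budget goes back at least to Dekel et al.~\cite{dekel}. Calandriello et al.~\cite{calandriello} also point out that an adversary can exploit an approximation space that does not grow. Case (iv) adapts a known effect in stochastic gradient descent, where overestimated curvature slows convergence to a small power of $T$~\cite{nemirovski}.

\section{Omitted Proofs for Section~\ref{sec:counter}}\label{app:proof}

We first recall the initial feature map of FORKS. Let $\bm K_B$ be the kernel matrix of the buffer, and let $\bm S_m$ select uniformly sampled landmarks $\tilde{\bm x}_1,\dots,\tilde{\bm x}_{s_m}$ from it. Let $\bm S_p\in\mathbb R^{B\times s_p}$ be an independent sparse Johnson--Lindenstrauss matrix. Its rows are independent, symmetrically distributed unit vectors with finitely many possible values. Set $\bm\Phi_{pm}=\bm S_p^\top\bm K_B\bm S_m$, and let $\bm V\bm\Sigma\bm V^\top$ be the rank-$k$ truncation of $\bm\Phi_{pp}=\bm S_p^\top\bm K_B\bm S_p$. Then
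\begin{equation}\label{eq:feature}
\bm\phi(\bm x)^\top=[\kappa(\bm x,\tilde{\bm x}_1),\dots,\kappa(\bm x,\tilde{\bm x}_{s_m})]\,\bm\Phi_{pm}^\dagger\bm V\bm\Sigma^{1/2}.
\end{equation}
Later feature maps are also linear in the kernel values at the landmarks.

All four examples use the linear kernel, $\theta=1/2$, $\alpha=C=1$ and $\delta<1/4$. The sketch sizes in \cite{wen} must satisfy
\[
s_m=\Omega(C_{\mathrm{Coh}}k\log k),\qquad s_p=\Omega\big(s_m\operatorname{polylog}(s_m/\delta_0)/\epsilon_0^2\big),
\]
where the coherence defined there is at most $(B+1/\theta)/\operatorname{rank}(\bm K)$. In (i)--(iii) the rank is $B+1$, so $C_{\mathrm{Coh}}\le2$ and any $k$ is allowed. In (iv) we take $k=1$. We can therefore fix $s_m$, then $s_p$, then $B>\max(s_p,2s_m)$ so that both conditions hold. The matrix product assumption is a property of the sketch distribution and does not restrict the stream~\cite[Section~4]{wen}.

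Let $n=\Theta(T)$ be the largest even integer below $\rho$. We call rounds $B+1,\dots,B+n$ the \emph{window}. After it, $(\bm x_t,y_t)=(\bm0,0)$. All labels and predictions will lie in $[-1,1]$. On this range both losses are strongly convex with bounded derivative, so they have positive directional curvature; for the squared loss, $\Lc=1/4$ is valid. The features and weights will be bounded independently of $T$. Hence the gradients are bounded, we may take $D_{\bm w}=O(1)$, and the right side of \eqref{eq:target} is
\begin{equation}\label{eq:rhs}
\tfrac\lambda2\|f^*\|^2+O(\sqrt T).
\end{equation}
In this appendix, implied constants may depend on all the fixed parameters.

\subsection{Proof of Cases (i)--(iii)}

Take $\sigma_t=\Lc$, and let $\bm e_0,\dots,\bm e_B$ be the standard basis of $\mathbb R^{B+1}$. For $t\le B$, present $\bm x_t=(B+1)^{-\beta/2}\bm e_t$ with label $1$. Throughout the window, present $r\bm e_0$ with label $y$, where $r,y\in(0,1]$. The nonzero eigenvalues of $\bm K$ are $nr^2$ and $B$ copies of $(B+1)^{-\beta}$. Thus $r=n^{-1/2}$ gives Assumption~\ref{as:dec} with $c=1$, and $r=1$ gives the decay in (iii).

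By orthogonality, the first $B$ predictions are zero, so these rounds fill the buffer. Every later feature vector is zero by \eqref{eq:feature}. Hence FORKS always predicts zero, and all its weights $\bm w_t$ are zero. If $\nu=0$, then $f^*$ fits every label, so
\[
\Reg_T(f^*)\ge n\,\ell(0,y),\qquad \|f^*\|^2=y^2/r^2+O(1).
\]

For (i), take $r=n^{-1/2}$ and $y=1$. The regret is at least $n/2$, while \eqref{eq:rhs} is $\lambda n/2+O(\sqrt T)$.

For (ii), take $r=n^{-1/2}$ and $y=\min(1,\lambda^{-2})$. The regret is at least $ny^{3/2}$, while \eqref{eq:rhs} is at most $ny^{3/2}/2+O(\sqrt T)$.

For (iii), take $r=y=1$. The loss of FORKS is at least that of zero, so
\[
\Reg_T(f^*)\ge G\Big(\frac{n}{n+\nu T}\,\bm e_0\Big)=\frac{n^2}{2(n+\nu T)}=\Omega(T).
\]
We have seen that $\|f^*\|=O(1)$ if $\nu=0$. If $\nu=\lambda$, the same follows from $\frac{\lambda T}2\|f^*\|^2\le\sum_t\ell_t(0)\le T/2$. So \eqref{eq:rhs} is $O(\sqrt T)$.

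In all three cases, \eqref{eq:target} fails for every outcome of the sketches once $T$ is large. \qed

\subsection{Proof of Case (iv)}

\paragraph{The stream.}
Let $\xi=1/(4T)$, $\bm a=(\sqrt\xi,0)$ and $\bm b=(\sqrt\xi,\frac12)$. Present $\bm b$ and then $B-1$ copies of $\bm a$, all with label $1$. These rounds have predictions of size $O(1/T)$, so they fill the buffer and contribute $O(1)$ in absolute value to $\Reg_T(0)$. In the window, present $\bm a$ with labels $+1,-1,+1,\dots$.

The matrix $\bm K$ has rank two and trace at most $1/2$, so Assumption~\ref{as:dec} holds with $c=1$ and $\beta=2$. The optimum satisfies $f^*(\bm b)=1$ and $f^*(\bm a)=(B-1)/(B-1+n)$, whence $\|f^*\|=O(1)$. As $\Reg_T(f^*)\ge\Reg_T(0)$, it suffices to show that $\Reg_T(0)=\Omega(T^{4/5})$ with probability at least $1/4$.

\paragraph{The feature.}
Let $\bm p$ be the first row of $\bm S_p$ and $\bm q$ the sum of its rows, both written as columns. Let $\bm j\in\{0,1\}^{s_m}$ mark the landmarks equal to $\bm b$. The scalar feature $\varphi=\bm\phi(\bm a)$ is given by
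\[
\bm\Phi_{pm}=\xi\bm q\bm1^\top+\tfrac14\bm p\bm j^\top,\qquad
\bm\Phi_{pp}=\xi\bm q\bm q^\top+\tfrac14\bm p\bm p^\top,\qquad
\varphi=\xi\bm1^\top\bm\Phi_{pm}^\dagger\bm V\bm\Sigma^{1/2}.
\]
There are finitely many triples $(\bm p,\bm q,\bm j)$, so the following estimates are uniform as $\xi\to0$. The matrix $\bm\Phi_{pm}$ is bounded, and each of its minors is affine in $\xi$. Its nonzero minors, and hence its nonzero singular values, are therefore $\Omega(\xi)$. This gives $\varphi=O(1)$ for every outcome.

Let $\mathcal E$ be the event that $\bm j=\bm0$ and $\bm p^\top\bm q\ge1$. The variable $\bm p^\top\bm q-1$ is symmetric, so $\Pr(\mathcal E)\ge\frac12(1-s_m/B)\ge\frac14$. On $\mathcal E$,
\[
|\varphi|=\frac{|\bm q^\top\bm V\bm\Sigma^{1/2}|}{\|\bm q\|^2}\longrightarrow\frac{\bm p^\top\bm q}{2\|\bm q\|^2}>0,
\]
because $\bm V\bm\Sigma^{1/2}$ tends to $\bm p/2$ up to sign.

\paragraph{The iterates.}
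If $\varphi=0$, all weights are zero. Otherwise, index the window by $s=1,\dots,n$, and let $z_s=\varphi w_s$ be the prediction. Then $z_1=0$ and
\[
z_{s+1}=(1-\tau_s)z_s+\tau_sy_s,\qquad \tau_s^{-1}=\varphi^{-2}+20\sum_{i\le s}(z_i-y_i)^2 .
\]
Indeed, $\tau_s\le1/20$, so $|z_s|\le1$ and clipping never occurs. For odd $s$ we have $z_{s+1}\ge z_s$ and
\[
z_{s+2}=(1-\tau_s)(1-\tau_{s+1})z_s+d_s,\qquad
d_s=\tau_s-\tau_{s+1}-\tau_s\tau_{s+1}=\tau_s\tau_{s+1}\big[20(1+z_{s+1})^2-1\big].
\]
By induction, all $z_s$ are nonnegative and $19\tau_s\tau_{s+1}\le d_s\le\tau_s-\tau_{s+1}$ for odd $s$. Summing the upper bound gives $z_s\le\tau_1$ for odd $s$, and hence $z_s\le2\tau_1$ for all $s$. Thus $|w_s|\le2|\varphi|/(1+20\varphi^2)\le1$, so the weights are bounded as claimed.

The squared residual is at least $1$ in the first round and in every even round, so $\tau_s\le1/(10s)$. On $\mathcal E$ we have $z_3\ge19\tau_1\tau_2=\Omega(1)$. For odd $s\ge3$, it follows that
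\[
z_s\ge z_3\prod_{i=3}^{s-1}\Big(1-\frac1{10i}\Big)=\Omega(s^{-1/10}).
\]
For odd $s$, rounds $s$ and $s+1$ add $\frac12(z_s^2+z_{s+1}^2)+z_{s+1}-z_s\ge\frac12z_s^2$ to $\Reg_T(0)$. Rounds after the window add nothing. Hence $\Reg_T(0)=\Omega(T^{4/5})$ on $\mathcal E$. \qed

\end{document}
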